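# Sharp Rates for Unrolled Hypergradients in Riemannian Bilevel Optimization without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hypergradient of Riemannian Bilevel Descent Aggregation (RBDA) when neither the lower-level solution nor the optimistic solution is assumed unique. The optimistic value function can then have kinks, and the Jacobian of the inner iterates can diverge. We assume that both levels are geodesically convex in the lower variable and that the lower level has quadratic growth. We prove that the derivative of $K$ unrolled steps converges to a Clarke subgradient at every point. Its mean-square error is $O(1/\tau_K)$, where $\tau_K$ is of the order of the sum of the multipliers. The proof rests on an energy inequality for the Jacobian whose leading term is an exact derivative in the upper variable. With a small random perturbation, $R$ outer steps bring the expected squared norm of the true hypergradient to $O(1/R+1/\tau_K)$. No method that sees the objectives only along the same inner trajectories improves the dependence on $K$. Without the perturbation, RBDA can converge to a nonstationary point.

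**Keywords:** Riemannian Optimization, Bilevel Optimization, Automatic Differentiation, Gradient Aggregation, Semiconcavity

## 1 Introduction

*Bilevel optimization* describes a decision that is evaluated through the solution of a second problem, as in hyperparameter tuning and meta-learning. When the variables lie on Riemannian manifolds $\mathcal M$ and $\mathcal N$, the optimistic problem reads
$$\min_{x\in\mathcal M}\varphi(x),\qquad \varphi(x):=\min_{y\in\mathcal S(x)}F(x,y),\qquad \mathcal S(x):=\arg\min_{y\in\mathcal N}f(x,y).\tag{1}$$
We write $\mathcal S^{\rm opt}(x)$ for the set of minimizers of $F(x,\cdot)$ over $\mathcal S(x)$.

If $\mathcal S(x)$ has more than one point, an algorithm must select among them. The descent aggregation of Liu et al. [2], and its Riemannian version RBDA by Chen, Xu, Ying and Zeng [1], do so by adding a decaying multiple of the upper-level gradient to each lower-level step. After $K$ steps they differentiate $\varphi_K(x):=F(x,y_K(x))$ and use the result to update $x$.

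It is known that $\varphi_K\to\varphi$ and that the global minimizers are consistent [1, 2]. The algorithm, however, uses the derivative of $\varphi_K$. The stationarity result of [2] needs a strongly convex lower level, for which no selection is required, and [1] leaves a guarantee for the upper-level iteration open. The obstacle is that the inner iteration need not contract along $\mathcal S(x)$. Its Jacobian can grow exactly as fast as the tangential gradient of $F$ decays, so their product need not be small. This paper shows that the product is small on average over $x$, finds the sharp rate, and derives a complexity bound from it.

### 1.1 Related work

**Iterative differentiation.** Convergence of the derivatives of an iteration is classical under contraction [3]. Rates for strongly convex lower levels appear in [4] and, on manifolds, in [5]. Truncated differentiation is analyzed in [7]. For functions defined as a minimum, Ablin et al. [6] observe that the unrolled gradient can converge even when the Jacobian does not approach that of the solution. They assume a unique minimizer that is differentiable in the parameter. Arbel and Mairal [8] study the point selected by the plain lower-level flow, which is generally not the optimistic one. For nonconvex lower levels, Bolte et al. [9] show that unrolling can create spurious minimizers.

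**Bilevel optimization with nonunique solutions.** In Euclidean space, Chen, Li and So [10] prove that $\varphi$ is weakly concave under an error bound and analyze a zeroth-order method. Masiha et al. [11] prove a pseudoinverse formula for the hypergradient when the optimistic solution is unique. Their rates also require that solution to be nondegenerate, and they show that the hypergradient can otherwise fail to be Hölder continuous. Yang, Jiang and Yue [12] show that penalty iterations can converge to nonstationary points, and they correct this by random perturbations for definable problems. The methods of [13, 14] solve linear systems and bound KKT residuals. They have lower total cost under their own hypotheses. None of these works treats the unrolled derivative of the aggregated iteration.

**Gradient aggregation.** At a fixed $x$, the inner loop is a diagonal method for a simple bilevel problem. Boţ et al. [15] give last-iterate rates for such methods in Hilbert spaces under growth conditions. On Hadamard manifolds, [1] proves convergence of the iterates and an upper-level rate at some index in $[K/2,K]$.

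### 1.2 Contributions and Organization

We obtain three results, which to our knowledge are new in Euclidean space as well.

- The unrolled hypergradient converges at every point, and its mean-square error is $O(1/\tau_K)$ (Theorems 1 and 2). We assume no uniqueness, growth of $F$, convexity in $x$, or definability.
- A perturbed RBDA finds a point with $\mathbb E\|\mathcal G\varphi\|^2\le\epsilon^2$ in $O(\epsilon^{-2})$ outer steps once $\tau_K$ is of order $\epsilon^{-2}$ (Theorem 3). Truncating the reverse sweep gives a deterministic counterpart (Proposition 4).
- The dependence on $K$ in Theorems 2 and 3 is optimal among all methods that use the same inner trajectories (Theorem 5).

Section 2 fixes the notation, and Section 3 describes the algorithm. Section 4 states the upper bounds, Section 5 the lower bounds, and Section 6 concludes. The proofs are in Appendices A and B.

## 2 Preliminaries

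We follow the notation of [1]. The partial Riemannian gradients are $\mathcal G_x$ and $\mathcal G_y$. The operators $\mathcal H_yf$ and $\mathcal H_{xy}f$ are the covariant derivatives of $\mathcal G_yf$ along $\mathcal N$ and along $\mathcal M$. The Hessian form on the product is $\nabla^2f$, and $f^*(x):=\min_yf(x,y)$. A **retraction** is a smooth map $\mathcal R$ on the tangent bundle with $\mathcal R_y(0)=y$ and $\mathrm D\mathcal R_y(0)=I$.

On a **Hadamard manifold**, the squared distance is smooth, closed balls are compact and geodesically convex (g-convex), and $\mathrm d(\operatorname{Exp}_yu,\operatorname{Exp}_yv)\ge\|u-v\|$. The projection $P_{\mathcal S}$ onto a nonempty closed g-convex set is single-valued and nonexpansive [18, Prop. II.2.4].

A locally Lipschitz function is differentiable almost everywhere. Its **Clarke subdifferential** $\partial\varphi(x)$ is the convex hull of the limits of its gradients at points tending to $x$. If $\omega=\Lambda\|\cdot\|^2-\varphi$ is convex on $\mathbb R^m$, then $\partial\varphi(x)=2\Lambda x-\partial\omega(x)$.

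A vector $v$ is an **$\varepsilon$-subgradient** of a convex function $\omega$ at $x$ if $\omega(x+z)\ge\omega(x)+\langle v,z\rangle-\varepsilon$ for all $z$. In that case the Brøndsted–Rockafellar theorem [19] gives $\tilde x$ and $\tilde v\in\partial\omega(\tilde x)$ with $\|\tilde x-x\|\le\sqrt\varepsilon$ and $\|\tilde v-v\|\le\sqrt\varepsilon$.

For $y\in\mathcal S(x)$, the **pseudoinverse hypergradient** (cf. [11, 13]) is
$$U(x,y):=\mathcal G_xF-(\mathcal H_{xy}f)^*(\mathcal H_yf)^\dagger\,\mathcal G_yF.\tag{2}$$

## 3 Perturbed Riemannian Bilevel Descent Aggregation

### 3.1 Unrolled hypergradient

RBDA has a stepsize $s$, an aggregation parameter $\mu\in(0,1)$ and multipliers $\alpha_k=\frac12(k+1)^{-\theta}$ with $\theta\in(\frac12,1]$. Put $\gamma:=s(1-\mu)$ and $a_k:=\mu\alpha_k/(1-\mu)$. Without the optional Barzilai–Borwein steps, the inner iteration of [1] is
$$y_{k+1}=\mathcal R_{y_k}(-\gamma g_k),\qquad g_k:=\mathcal G_y\Phi_k(x,y_k),\qquad \Phi_k:=f+a_kF.\tag{3}$$
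The starting point $y_0$ is treated as a constant, and $\mathcal G\varphi_K(x)$ is computed by a reverse sweep through the $K$ steps. All rates are expressed through
$$\tau_K:=1+\sum_{k<K}a_k,$$
which is of order $K^{1-\theta}$ for $\theta<1$ and of order $\log K$ for $\theta=1$.

### 3.2 Upper-level update

We add a random displacement to each outer step. Let $\pi_\delta$ be the probability density on a tangent space that is proportional to $\exp(-\|z\|/\delta)$.

**Algorithm 1** (Perturbed RBDA). Given $x^0$, $K$, $R$ and $\eta$, set $\delta=\tau_K^{-1/2}$. For $r=0,\dots,R-1$:

1. Choose the inner starting point $y_0$, possibly depending on earlier iterations.
2. Draw $Z^r\in\mathcal T_{x^r}\mathcal M$ from $\pi_\delta$, and set $\tilde x^r=\operatorname{Exp}_{x^r}(Z^r)$.
3. Run (3) at $\tilde x^r$ for $K$ steps, and compute $\mathcal G\varphi_K(\tilde x^r)$.
4. Set $x^{r+1}=\mathcal R_{\tilde x^r}(-\eta\,\mathcal G\varphi_K(\tilde x^r))$.

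Return $\tilde x^r$ for a uniformly random $r$.

## 4 Convergence Analysis

### 4.1 Setting and assumptions

Three questions arise. Does $\mathcal G\varphi_K$ have a limit? How far is it from $\mathcal G\varphi$ at a finite $K$? Does the outer iteration reach a stationary point of $\varphi$?

Fix $o\in\mathcal N$ and $\rho>0$, and let $B_j$ be the closed ball of radius $j\rho$ about $o$.

**Assumption 1.** $\mathcal N$ is a Hadamard manifold with a retraction. $\mathcal M$ is either a compact $m$-dimensional Riemannian manifold without boundary, with a retraction, or $\mathbb R^m$ with $\mathcal R_x(z)=x+z$.

**Assumption 2.** $f$ is $C^3$ and $F$ is $C^2$. On $\mathcal M\times B_5$, a constant $L\ge1$ bounds $|F|$, the first two covariant derivatives of $F$, and the first three of $f$.

**Assumption 3.** There is $c\ge2$ such that for every $x\in\mathcal M$:

(i) $f(x,\cdot)$ is g-convex on $\mathcal N$, and $F(x,\cdot)$ is g-convex on $B_5$;

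(ii) $\mathcal S^{\rm opt}(x)$ contains a point $\bar y(x)\in B_1$;

(iii) $\mathrm d^2(y,\mathcal S(x))\le c\,(f(x,y)-f^*(x))$ for all $y\in B_5$.

These are the hypotheses of [1], imposed uniformly in $x$ on a larger ball and with one more derivative of $f$. The bound $L$ is automatic for compact $\mathcal M$.

By the *data* we mean the manifolds, the retractions and $o,\rho,L,c,\mu,\theta$. Throughout this section, Assumptions 1–3 hold, $y_0\in B_1$, $K\ge1$ and $0<\gamma\le\gamma_0$. The threshold $\gamma_0$ depends only on the data and is specified in Appendix A.1. Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on the data and $\gamma$.

### 4.2 Convergence

The function $\varphi$ is locally Lipschitz by Lemma 7. The first theorem identifies the limit of the unrolled hypergradient.

**Theorem 1.** *For every $x\in\mathcal M$:*

*(i) $\mathrm d(y_K,\mathcal S(x))\le Ca_K$, $\ |\varphi_K(x)-\varphi(x)|\le C/\tau_K$, and $\|\mathcal G\varphi_K(x)\|\le C$.*

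*(ii) The iterates converge to some $\hat y\in\mathcal S^{\rm opt}(x)$, and $\mathcal G\varphi_K(x)\to U(x,\hat y)\in\partial\varphi(x)$.*

*(iii) If $\mathcal S^{\rm opt}(x)$ is a singleton, then $\varphi$ is differentiable at $x$, and $\mathcal G\varphi_K(x_K)\to\mathcal G\varphi(x)$ whenever $x_K\to x$.*

Appendix A.2 contains the proof. Part (i) is a last-iterate rate for the upper-level objective, which [1] also leaves open. Part (iii) shows that a limit of approximate stationary points of $\varphi_K$ is stationary if its optimistic solution is unique. In general the convergence in (ii) is not uniform (Proposition 6). Our main theorem shows that it has a rate after averaging.

**Theorem 2.** *For every compact $\mathcal X\subset\mathcal M$ there is a constant $C_{\mathcal X}$, depending only on $\mathcal X$, the data and $\gamma$, such that*
$$\int_{\mathcal X}\|\mathcal G\varphi_K-\mathcal G\varphi\|^2\,\mathrm{dvol}\le\frac{C_{\mathcal X}}{\tau_K}.$$
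*Consequently, the error in $L^p(\mathcal X)$ is at most a constant times $\tau_K^{-1/\max\{p,2\}}$ for $1\le p<\infty$.*

The proof is in Appendix A.3. Its idea can be seen in the flow $\dot y=-\nabla_yF(x,y)$ with a scalar $x$. The hypergradient contains the term $\langle\nabla_yF,J\rangle$, where $J=\partial_xy$. The bounds $\|\nabla_yF\|=O(1/t)$ and $\|J\|=O(t)$ only show that this term is bounded. Convexity, however, gives
$$\frac12\frac{d}{dt}\|J\|^2\le-\langle J,\nabla_y\partial_xF\rangle=\partial_x^2F-\frac{d}{dx}\Big[\partial_xF(x,y_t(x))\Big].$$
The last term is the derivative of a bounded function, so integration in $x$ yields $\int\|J\|^2=O(t)$ in place of $O(t^2)$. Lemma 9 establishes such an inequality for (3), where the solution set moves with $x$ and the manifold is curved.

**Theorem 3.** *There is $\eta_0>0$, depending only on the data and $\gamma$, such that for $0<\eta\le\eta_0$ the function $\varphi$ is almost surely differentiable at each $\tilde x^r$ of Algorithm 1, and*
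$$\frac1R\sum_{r<R}\mathbb E\|\mathcal G\varphi(\tilde x^r)\|^2\le\frac{2(\varphi(x^0)-\inf\varphi)}{\eta R}+\frac{C}{\eta\,\tau_K}.$$

We prove this in Appendix A.4. The stepsize does not shrink with $K$, although the Lipschitz constant of $\mathcal G\varphi_K$ can diverge. The mean-square error is large only where $\varphi$ is sharply concave, and there the perturbation itself decreases $\varphi$ enough to pay for the error.

Thus $\mathbb E\|\mathcal G\varphi\|^2\le\epsilon^2$ holds with $R=O(\epsilon^{-2})$ and
$$K=O\big(\epsilon^{-2/(1-\theta)}\big)\quad(\theta<1),\qquad K=\exp\big(O(\epsilon^{-2})\big)\quad(\theta=1).\tag{4}$$

Randomness can be avoided at the price of a weaker stationarity criterion. Let $\widetilde{\mathcal G}_K(x)$ be the result of differentiating through only the last $\lceil\sqrt K\rceil$ inner steps.

**Proposition 4.** *Let $x^{r+1}=\mathcal R_{x^r}(-\eta\widetilde{\mathcal G}_K(x^r))$ with $0<\eta\le\eta_0$. Then there are $r<R$ and $\tilde x\in\mathcal M$ with*
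$$\mathrm d^2(\tilde x,x^r)\le\frac C{\tau_K},\qquad \operatorname{dist}^2(0,\partial\varphi(\tilde x))\le\frac C\eta\Big(\frac1R+\frac1{\tau_K}\Big).$$

Appendix A.5 gives the proof.

## 5 Lower Bounds

In this section $\mathcal M=\mathbb R/2\pi\mathbb Z$, $\mathcal N=\mathbb R^2$, the retractions are additive, and $o=y_0=0$. Both results are proved in Appendix B.

**Theorem 5.** *There are absolute constants $\rho,L,c$ such that, for every $K$ and $\gamma\le1$, two problems satisfying Assumptions 1–3 have the following properties. Their objectives coincide on an open set containing $(x,y_k(x))$ for all $x\in\mathcal M$ and $k\le K$. Their value functions $\varphi^{(1)}$ and $\varphi^{(2)}$ are smooth, and*

*(i) $\|\mathcal G\varphi^{(1)}-\mathcal G\varphi^{(2)}\|_{L^1(\mathcal M)}\ge2\tau_K^{-1/2}$;*

*(ii) $\|\mathcal G\varphi^{(1)}(x)\|^2+\|\mathcal G\varphi^{(2)}(x)\|^2\ge1/(4\tau_K)$ for every $x$.*

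Consider any method that evaluates the objectives and their derivatives only along the $K$-step trajectories (3) from $y_0$. It may be randomized and may query any number of points $x$. It behaves identically on the two problems. By (i), its hypergradient estimate has expected $L^1$ error at least $\tau_K^{-1/2}$ on one of them. By (ii), its output has $\mathbb E\|\mathcal G\varphi\|^2\ge1/(8\tau_K)$ on one of them.

Hence Theorem 2 is optimal for $p\le2$, and the inner lengths (4) are necessary for a fixed starting point. In particular, the schedule $\theta=1$ analyzed in [2] needs exponentially many inner steps in the worst case.

The next example settles $p>2$ and shows what can happen without a perturbation.

**Proposition 6.** *There are a $C^\infty$ problem satisfying Assumptions 1–3 and $x_*>0$ such that, for $\gamma\le\gamma_0$ and all large $K$:*

*(i) $\|\mathcal G\varphi_K-\mathcal G\varphi\|\ge\frac14$ on an interval of length $1/(4\tau_K)$.*

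*(ii) $\partial\varphi(x)\subset[\frac14,\frac52]$ for all $x\in[0,x_*]$. Nevertheless, the iteration $x^{r+1}=x^r-\eta\,\mathcal G\varphi_K(x^r)$ with $0<\eta\le1/\max|\varphi_K''|$ converges from every $x^0\in[x_*/2,x_*]$ to a point $x_K\in(0,x_*)$, and $x_K\to0$.*

## 6 Conclusion

Differentiation through the aggregated inner loop is consistent without any nondegeneracy of the optimistic solution. Its worst-case mean-square error is of order $1/\tau_K$, and the perturbed outer iteration attains the same accuracy with a stepsize independent of $K$. The analysis allows general retractions. It does not cover Barzilai–Borwein steps or $\theta\le\frac12$, and we have not optimized the dependence of the constants on $m$.

## Appendix A. Proofs for the Convergence Analysis

### A.1 Auxiliary lemmas

**Reduction to a Euclidean upper level.** For compact $\mathcal M$, let $\iota$ be half its injectivity radius. Let $\vartheta$ be a smooth compactly supported function equal to $1$ on $[0,\iota]$. For $x\in\mathcal M$ define
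$$\Theta_x(z):=\operatorname{Exp}_x(\vartheta(\|z\|)z),\qquad z\in\mathcal T_x\mathcal M\cong\mathbb R^m.$$
For $\mathcal M=\mathbb R^m$, take $\iota=1$ and $\Theta_x(z)=x+z$.

The first three derivatives of $\Theta_x$ are bounded uniformly in $x$. So $f(\Theta_x(z),y)$ and $F(\Theta_x(z),y)$ satisfy Assumptions 1–3 on $\mathbb R^m\times\mathcal N$, with $L$ enlarged by a factor depending on $\mathcal M$. Their value function is $\varphi\circ\Theta_x$, and their unrolled objective is $\varphi_K\circ\Theta_x$. On $\{\|z\|<\iota\}$, the map $\Theta_x=\operatorname{Exp}_x$ is a diffeomorphism whose inverse has uniformly bounded differential. It therefore suffices to prove the lemmas and Theorem 1 for $\mathcal M=\mathbb R^m$.

**Retraction estimates.** For $y,y^\circ\in B_5$ and $\|v\|\le1$, Taylor's theorem gives a constant $\zeta$ with
$$\mathrm d^2(\mathcal R_y(v),y^\circ)\le\mathrm d^2(y,y^\circ)-2\langle v,\operatorname{Exp}_y^{-1}y^\circ\rangle+\zeta\|v\|^2.\tag{5}$$
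Write $\mathcal R_y(v)=\operatorname{Exp}_y(v+\beta(y,v))$. The smooth map $\beta$ vanishes to second order at $v=0$, so $\beta=O(\|v\|^2)$. Along a curve $(y(t),v(t))$, with primes denoting covariant derivatives, $\beta'=O(\|v\|\|v'\|+\|v\|^2\|y'\|)$.

We identify the tangent spaces at two points by parallel transport along the geodesic joining them. The derivative of $\mathcal R_y(v)$ is the terminal value of the Jacobi field with initial data $(y',v'+\beta')$. The curvature operator in its Jacobi equation has norm $O(\|v\|^2)$. Hence
$$(\mathcal R_y(v))'=y'+v'+O\big(\|v\|\|v'\|+\|v\|^2\|y'\|\big).\tag{6}$$

**Stepsize.** Choose $\gamma_0$ so that every $\gamma\le\gamma_0$ satisfies
$$\gamma L(1+a_0)\le\tfrac12,\qquad 2\zeta\gamma cL^2\le1,\qquad \gamma(1+2cL^2)\sum_ka_k^2\le5\rho^2,\tag{7}$$
and, whenever $y_k,y_{k+1}\in B_4$,
$$\Phi_k(x,y_{k+1})\le\Phi_k(x,y_k)-\tfrac\gamma2\|g_k\|^2.\tag{8}$$
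The latter is possible because Taylor's theorem bounds the change of $\Phi_k$ by $-(\gamma-C'\gamma^2)\|g_k\|^2$, with $C'$ independent of $\gamma$. By (7) and convexity, $0\preceq\gamma\mathcal H_y\Phi_k\preceq I$ on $B_4$.

Since $\theta>\frac12$, we have $\sum a_k^2<\infty$, $\tau_k\le C\sqrt{k+1}$ and $a_k\tau_k\to0$. Since $a_j\le(k-j+1)a_k$ for $j\le k$, every fixed $q\in(0,1)$ satisfies
$$\sum_{j\le k}q^{k-j}a_j\le Ca_k,\qquad\sum_{j\le k}q^{k-j}a_j^2\le Ca_k^2.\tag{9}$$

**A vector field that follows the solution set.** Fix $h\in C_c^\infty((0,\infty))$ with $h(t)=1/t$ on $[2/c,L]$, extended by zero. Define
$$H:=\mathcal H_yf,\qquad V:=-h(H)\mathcal H_{xy}f,\qquad W:=\mathcal H_{xy}f+HV,\qquad U:=\mathcal G_xF+V^*\mathcal G_yF.$$
By Fourier inversion, $A\mapsto h(A)$ is smooth on symmetric matrices. Thus $H,V,W,U$ are $C^1$, and they and their covariant derivatives are bounded by $C$ on $\mathbb R^m\times B_5$. For a unit vector $\xi\in\mathbb R^m$, let $X:=(\xi,V\xi)$.

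Versions of the spectral gap, the range condition and the semiconcavity below appear in [16], [14] and [10], respectively.

**Lemma 7.** *(i) If $y\in\mathcal S(x)\cap\operatorname{int}B_5$, then the spectrum of $H$ lies in $\{0\}\cup[2/c,L]$ and $W=0$. In particular, $U$ agrees with (2).*

*(ii) $f^*$ is $C^2$ along every line. For $y\in\mathcal S(x)\cap B_4$, we have $\partial_\xi f^*(x)=\mathrm Df[X]$ and $\partial_\xi^2f^*(x)=\nabla^2f[X,X]$ at $(x,y)$.*

*(iii) There is $\Lambda>0$, depending only on the data, such that for $y\in\mathcal S(x)\cap B_4$ and all $z\in\mathbb R^m$,*
$$\varphi(x+z)\le F(x,y)+\langle U(x,y),z\rangle+\tfrac\Lambda2\|z\|^2.\tag{10}$$
*Hence $\Lambda\|\cdot\|^2-\varphi$ is convex, and $U(x,y)\in\partial\varphi(x)$ for $y\in\mathcal S^{\rm opt}(x)\cap B_4$.*

*Proof.* Convexity gives $f-f^*\le\|\mathcal G_yf\|\,\mathrm d(y,\mathcal S(x))$, so on $B_5$
$$\mathrm d(y,\mathcal S(x))\le c\|\mathcal G_yf(x,y)\|.\tag{11}$$

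For (i), let $v$ be a unit eigenvector of $H$ with eigenvalue $\lambda>0$. For $y^\circ\in\mathcal S(x)$, the gradient vanishes on the geodesic from $y$ to $y^\circ$. Thus $\operatorname{Exp}_y^{-1}y^\circ$ lies in $\ker H$ and is orthogonal to $v$. It follows that $\mathrm d(\operatorname{Exp}_y(tv),y^\circ)\ge|t|$. Quadratic growth then gives $t^2\le c\lambda t^2/2+o(t^2)$, so $\lambda\ge2/c$ and $h(H)=H^\dagger$.

Next let $y_t:=P_{\mathcal S(x+t\xi)}(y)$. By (11), $\mathrm d(y,y_t)\le cL|t|$, so $t^{-1}\operatorname{Exp}_y^{-1}y_t$ has a limit point $u$ as $t\to0$. Expanding $\mathcal G_yf(x+t\xi,y_t)=0$ gives $\mathcal H_{xy}f[\xi]+Hu=0$. The range of $\mathcal H_{xy}f$ is therefore contained in that of $H$, and $W=0$.

For (ii), let $(x+t\xi,y(t))$ be the integral curve of $X$ through $(x,y)$. By (11), there is a uniform $t_0>0$ such that, for $|t|\le t_0$, both $y(t)$ and its projection onto $\mathcal S(x+t\xi)$ lie in $\operatorname{int}B_5$. Along the curve, (i) and (11) give
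$$\|(\mathcal G_yf)'\|=\|W\xi\|\le C\,\mathrm d(y(t),\mathcal S(x+t\xi))\le C\|\mathcal G_yf\|.$$
By Grönwall's inequality, $\mathcal G_yf=0$ along the curve, so $y(t)\in\mathcal S(x+t\xi)$. Differentiating $f^*(x+t\xi)=f(x+t\xi,y(t))$ twice and using $\mathcal G_yf=0$ proves (ii).

For (iii), the function $t\mapsto F(x+t\xi,y(t))$ majorizes $\varphi(x+t\xi)$. Its derivative at $0$ is $\langle U,\xi\rangle$, and its second derivative is uniformly bounded. This proves (10) for $\|z\|\le t_0$. For larger $z$ it follows, after increasing $\Lambda$, from the boundedness of $\varphi$, $F$ and $U$. For $y\in\mathcal S^{\rm opt}(x)\cap B_4$, inequality (10) shows that $2\Lambda x-U(x,y)$ is a global subgradient of $\Lambda\|\cdot\|^2-\varphi$ at $x$. This gives the last two claims. ∎

Let $y_k^{\mathcal S}:=P_{\mathcal S(x)}(y_k)$, $d_k:=\mathrm d(y_k,y_k^{\mathcal S})$, $e_k:=f(x,y_k)-f^*(x)$ and $\hat g_k:=g_k/a_k$. The containment and Fejér arguments in the next proof follow [1].

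**Lemma 8.** *For every $x$:*

*(i) $y_k,y_k^{\mathcal S}\in B_4$ and $d_k+\|g_k\|\le Ca_k$.*

*(ii) For a suitable constant $C_1$, the quantity $w_k:=e_k/a_k+\varphi_k(x)-\varphi(x)+C_1a_k$ satisfies*
$$|\varphi_k(x)-\varphi(x)|+a_k\le w_k\le C/\tau_k,\qquad\sum_ka_kw_k\le C.$$
*Moreover, $y_k$ converges to a point of $\mathcal S^{\rm opt}(x)\cap B_4$.*

*(iii) There is a sequence $\sigma_n\to0$, independent of $x$, such that for $n<K$ and $y^\circ\in\mathcal S^{\rm opt}(x)\cap B_4$,*
$$(\tau_K-\tau_n)^2\|\hat g_K\|^2\le C\big(\mathrm d^2(y_n,y^\circ)+\sigma_n\big).\tag{12}$$
*In particular, $\|\hat g_k\|\le C/\tau_k$ for all $k$.*

*Proof.* We omit $x$. For (i), suppose $\mathrm d(y_k,\bar y)\le3\rho$. The same bound holds for $y_k^{\mathcal S}$ by nonexpansiveness, so both points lie in $B_4$ and $\|g_k\|\le L(d_k+a_k)$. Thus $\|g_k\|^2\le2L^2(ce_k+a_k^2)$. For $y^\circ\in\mathcal S\cap B_4$, convexity of $\Phi_k$, (5) and (7) give
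$$\mathrm d^2(y_{k+1},y^\circ)\le\mathrm d^2(y_k,y^\circ)-\gamma e_k-2\gamma a_k\big(F(y_k)-F(y^\circ)\big)+\gamma a_k^2.\tag{13}$$
For $y^\circ\in\{\bar y,y_k^{\mathcal S}\}$ we have $F(y_k)-F(y^\circ)\ge-Ld_k$. Using $e_k\ge d_k^2/c$ and Young's inequality, we obtain
$$\mathrm d^2(y_{k+1},y^\circ)\le\mathrm d^2(y_k,y^\circ)-\tfrac{\gamma}{2c}d_k^2+\gamma(1+2cL^2)a_k^2.$$
Take $y^\circ=\bar y$. Since $\mathrm d(y_0,\bar y)\le2\rho$, induction and (7) give $\mathrm d(y_k,\bar y)\le3\rho$ for all $k$. Taking $y^\circ=y_k^{\mathcal S}$ gives $d_{k+1}^2\le(1-\frac\gamma{2c})d_k^2+Ca_k^2$, and (9) proves (i).

For (ii), part (i) gives $e_k\le Ca_k^2$ and $\varphi_k-\varphi\ge-Ca_k$. Hence the lower bound on $w_k$ holds for large $C_1$. Also $e_{k+1}(a_{k+1}^{-1}-a_k^{-1})\le C(a_k-a_{k+1})$. After increasing $C_1$, inequality (8) gives
$$w_{k+1}\le w_k-\tfrac\gamma2a_k\|\hat g_k\|^2.\tag{14}$$
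For $y^\circ\in\mathcal S^{\rm opt}\cap B_4$, inequality (13) gives
$$\mathrm d^2(y_{k+1},y^\circ)\le\mathrm d^2(y_k,y^\circ)-2\gamma a_kw_k+Ca_k^2.\tag{15}$$
Thus $\sum a_kw_k\le C$, and monotonicity yields $\tau_kw_k\le w_0+\sum_{j<k}a_jw_j\le C$. Every limit point of $y_k$ therefore lies in $\mathcal S^{\rm opt}\cap B_4$. By (15), the distance to such a point converges, so the whole sequence converges.

For (iii), let $\bar A_k$ be the mean of $\mathcal H_y\Phi_k$ along the geodesic from $y_k$ to $y_{k+1}$, and let $\beta_k:=\beta(y_k,-\gamma g_k)$. Then $\mathcal G_y\Phi_k(y_{k+1})=g_k+\bar A_k(-\gamma g_k+\beta_k)$. Since $\|H(y_{k+1})-\bar A_k\|\le Ca_k$, Taylor's theorem gives
$$\mathcal G_yf(y_{k+1})=-\bar A_k\operatorname{Exp}^{-1}_{y_{k+1}}y_{k+1}^{\mathcal S}+O(a_k^2).$$
Insert both expressions into
$$\hat g_{k+1}=a_k^{-1}\mathcal G_y\Phi_k(y_{k+1})+(a_{k+1}^{-1}-a_k^{-1})\,\mathcal G_yf(y_{k+1}).$$
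Since $0\le a_k(a_{k+1}^{-1}-a_k^{-1})\le1/(k+1)$ and $\|\beta_k\|\le Ca_k^2\|\hat g_k\|$, we get
$$\hat g_{k+1}=(I-\gamma\bar A_k)\hat g_k+\gamma\bar A_k\nu_k+O\Big(\frac{a_k}{k+1}\Big),\qquad\|\nu_k\|\le C\Big(a_k\|\hat g_k\|+\frac1{k+1}\Big).$$
For $0\preceq A\preceq I$, diagonalization and convexity of the square give $\|(I-A)u+Av\|^2\le\|u\|^2+\|v\|^2$. Combining this with $\|u+v\|^2\le(1+a_k^2)\|u\|^2+(1+a_k^{-2})\|v\|^2$ yields
$$\|\hat g_{k+1}\|^2\le(1+Ca_k^2)\|\hat g_k\|^2+C(k+1)^{-2}.$$
Consequently,
$$\|\hat g_K\|^2\le C\Big(\|\hat g_k\|^2+\frac1{k+1}\Big)\qquad(k\le K).\tag{16}$$
By (14), summation by parts and (15),
$$\frac\gamma2\sum_{k=n}^{K-1}(\tau_{k+1}-\tau_n)a_k\|\hat g_k\|^2\le\sum_{j=n}^{K-1}a_j(w_j-w_K)\le C\Big(\mathrm d^2(y_n,y^\circ)+\sum_{j\ge n}a_j^2\Big).$$
The weights $(\tau_{k+1}-\tau_n)a_k$ sum to at least $\frac12(\tau_K-\tau_n)^2$. Summing (16) with these weights proves (12) with
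$$\sigma_n:=\sum_{k\ge n}\Big(a_k^2+\frac{\tau_{k+1}a_k}{k+1}\Big),$$
which is the tail of a convergent series. The last claim follows from $n=0$ and (i). ∎

Fix a coordinate vector $\xi$, and let a prime denote the total covariant derivative in the direction $\xi$. Define
$$V_k:=V(x,y_k)\xi,\qquad E_k:=y_k'-V_k,\qquad Q_k^\xi:=\frac{\mathrm D\Phi_k(x,y_k)[X]-\partial_\xi f^*(x)}{a_k}.$$
Thus $E_k$ is what remains of the Jacobian after removing the motion of the solution set. Let $Q_k(x)\in\mathbb R^m$ be the vector with coordinates $Q_k^\xi$. Finally, put
$$q:=1-\frac{2\gamma}c\in\big[\tfrac12,1\big),\qquad N_k:=\sum_{j\le k}q^{k-j}a_j(1+\|E_j\|).$$

**Lemma 9.** *For every $x$ and $K\ge0$:*

*(i) $\|Q_K-U(x,y_K^{\mathcal S})\|\le Ca_K$.*

*(ii) $\|E_K\|\le C\tau_K$ and $N_K\le Ca_K\tau_K$.*

*(iii) $|\varphi_K'-Q_K^\xi|\le\|\hat g_K\|\|E_K\|+CN_K$.*

*(iv) The following energy inequality holds:*
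$$\|E_K\|^2\le C\tau_K-2\gamma\sum_{k<K}a_k(Q_k^\xi)'.\tag{17}$$

*Proof.* For (i), the function $y\mapsto\mathrm Df[X]-\partial_\xi f^*$ vanishes at $y_K^{\mathcal S}$ by Lemma 7. Its derivative in a direction $v$ is $\langle W\xi,v\rangle+\langle\mathcal G_yf,\nabla_v(V\xi)\rangle$, which is $O(d_K\|v\|)$ between $y_K^{\mathcal S}$ and $y_K$. Its value at $y_K$ is therefore $O(a_K^2)$. Hence $Q_K=U(x,y_K)+O(a_K)$, and (i) follows because $U$ is Lipschitz.

For (ii), let $H_k:=H(x,y_k)$, $A_k:=\mathcal H_y\Phi_k(x,y_k)$ and $b_k:=\mathcal H_{xy}\Phi_k[\xi]+A_kV_k$. Then $g_k'=A_kE_k+b_k$, and $b_k=W\xi+O(a_k)=O(a_k)$. By (6) and $V_{k+1}=V_k+O(\|g_k\|)$,
$$E_{k+1}=(I-\gamma A_k)E_k-\gamma b_k+\varrho_k,\qquad\|\varrho_k\|\le C\|g_k\|\big(1+\|A_kE_k\|+\|g_k\|\|E_k\|\big).\tag{18}$$
We have $\|(I-\gamma A_k)E_k\|^2+\|\gamma A_kE_k\|^2\le\|E_k\|^2$. By the Cauchy–Schwarz inequality,
$$\|(I-\gamma A_k)E_k\|+Ca_k\|\gamma A_kE_k\|\le(1+C^2a_k^2)^{1/2}\|E_k\|.$$
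It follows that
$$\|E_{k+1}\|\le(1+Ca_k^2)\|E_k\|+Ca_k.\tag{19}$$
Since $E_0=-V_0$ is bounded, $\|E_k\|\le C\tau_k$. The bound on $N_K$ follows from (9).

For (iii), the operator $H_k$ is within $Ca_k$ of a self-adjoint operator with spectrum in $\{0\}\cup[2/c,L]$. Hence $\|H_k(I-\gamma H_k)v\|\le q\|H_kv\|+Ca_k\|v\|$ for every $v$. Both $A_k$ and $H_{k+1}$ are within $Ca_k$ of $H_k$, so (18) gives
$$\|H_{k+1}E_{k+1}\|\le q\|H_kE_k\|+Ca_k(1+\|E_k\|).\tag{20}$$
Thus $\|H_kE_k\|\le CN_k$. The chain rule and $\mathcal G_yF=\hat g_K-a_K^{-1}\mathcal G_yf$ give
$$\varphi_K'=\langle U(x,y_K),\xi\rangle+\langle\hat g_K,E_K\rangle-a_K^{-1}\langle\mathcal G_yf,E_K\rangle.\tag{21}$$
Since $\mathcal G_yf=-H_K\operatorname{Exp}_{y_K}^{-1}y_K^{\mathcal S}+O(a_K^2)$, the last term is $O(\|H_KE_K\|+a_K\|E_K\|)$. This proves (iii).

For (iv), we now know that $\|A_kE_k\|+\|g_k\|\|E_k\|\le Ca_k\tau_k\le C$. By Lemma 8(iii), $\|\varrho_k\|\le C\|g_k\|\le Ca_k/\tau_k$. Square (18), and use $\|E_k\|\le C\tau_k$ and $\gamma A_k^2\preceq A_k$:
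$$\begin{aligned}\|E_{k+1}\|^2&\le\|E_k\|^2-2\gamma\langle E_k,A_kE_k+b_k\rangle+2\gamma^2\|A_kE_k\|^2+2\gamma^2\|b_k\|^2+Ca_k\\&\le\|E_k\|^2-2\gamma\langle E_k,b_k\rangle+Ca_k.\end{aligned}\tag{22}$$
The curve $t\mapsto(x+t\xi,y_k(x+t\xi))$ has velocity $X+(0,E_k)$, and $\nabla^2\Phi_k[(0,E_k),X]=\langle E_k,b_k\rangle$. Differentiating the definition of $Q_k^\xi$ therefore gives
$$a_k(Q_k^\xi)'=\langle E_k,b_k\rangle+\big(\nabla^2\Phi_k[X,X]-\partial_\xi^2f^*\big)+\langle g_k,V_k'\rangle.$$
The middle term is $O(a_k)$ by Lemma 7(ii) at $y_k^{\mathcal S}$, because $\nabla^2f[X,X]$ is Lipschitz. The last term is $O(a_k)$ because $\|g_k\|\le Ca_k/\tau_k$ and $\|V_k'\|\le C(1+\|y_k'\|)\le C\tau_k$. So $\langle E_k,b_k\rangle=a_k(Q_k^\xi)'+O(a_k)$. Substituting into (22) and summing proves (17). ∎

The last lemma concerns convex functions alone. Integral bounds on subdifferentials related to part (ii) appear in [17].

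**Lemma 10.** *Let $\omega\ge0$ be convex on $\mathbb R^m$ with at most quadratic growth. Let $\mathbb E$ denote integration against $\pi_\delta$, and let $\Omega:=\mathbb E\omega$. Suppose $v(z)$ is an $\varepsilon(z)$-subgradient of $\omega$ at each $z$, with $v$ and $\varepsilon$ measurable. For each coordinate $i$:*

*(i) $\mathbb E|v_i|\le(6\Omega+\mathbb E\varepsilon)/\delta$.*

*(ii) If $\varepsilon>0$ is constant, then $\mathbb E|v_i-\partial_i\omega|^2\le72\,\varepsilon(\Omega+\varepsilon)/\delta^2$.*

*Proof.* Write $\pi=\pi_\delta$, and let $\xi$ be the $i$th coordinate vector. We have $|\partial_i\pi|\le\pi/\delta$, and a displacement of length at most $\delta$ changes $\pi$ by a factor at most $3$. The subgradient inequality and $\omega\ge0$ give
$$\delta|v_i(z)|\le\omega(z+\delta\xi)+\omega(z-\delta\xi)+\varepsilon(z),$$
which proves (i).

For (ii), restrict to a line parallel to $\xi$ with coordinate $t$. Let $\psi(t):=\omega(t)+\varepsilon t^2/\delta^2$. Then $\tilde v:=v_i+2\varepsilon t/\delta^2$ is an $\varepsilon$-subgradient of $\psi$, and $\tilde v-\psi'=v_i-\partial_i\omega$ almost everywhere.

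For $\lambda\in\mathbb R$, let $t_\lambda$ minimize $\psi(t)-\lambda t$. Let $I_\lambda$ be the interval on which this function is within $\varepsilon$ of its minimum. Strong convexity gives $I_\lambda\subset[t_\lambda-\delta,t_\lambda+\delta]$, and $\int_{I_\lambda}|\psi'-\lambda|\,dt=2\varepsilon$. Any $\lambda$ between $\psi'(t)$ and $\tilde v(t)$ is an $\varepsilon$-subgradient at $t$, which means $t\in I_\lambda$. By Tonelli's theorem,
$$\frac12\int|\tilde v-\psi'|^2\pi\,dt\le\int_{\mathbb R}\int_{I_\lambda}|\psi'(t)-\lambda|\,\pi(t)\,dt\,d\lambda\le6\varepsilon\int_{\mathbb R}\pi(t_\lambda)\,d\lambda.$$
The map $\lambda\mapsto t_\lambda$ sends Lebesgue measure to the Stieltjes measure $d\psi'$. Integration by parts gives
$$\int\pi(t_\lambda)\,d\lambda=\int\pi\,d\psi'\le\frac{2\varepsilon}{\delta^2}\int\pi\,dt+\frac1\delta\int|\partial_i\omega|\,\pi\,dt.$$
Integrate over all parallel lines, and use $\mathbb E|\partial_i\omega|\le6\Omega/\delta$ from (i). ∎

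### A.2 Proof of Theorem 1

Part (i) follows from Lemma 8 and Lemma 9(i)–(iii).

Choose $n_K\to\infty$ with $\tau_{n_K}\le\tau_K/2$ for large $K$. By (12) and Lemma 9, every $x$ and $y^\circ\in\mathcal S^{\rm opt}(x)\cap B_4$ satisfy
$$\|\mathcal G\varphi_K(x)-U(x,y_K(x))\|\le C\big(\mathrm d(y_{n_K}(x),y^\circ)+\sigma_{n_K}^{1/2}+a_K\tau_K\big).\tag{23}$$
Taking $y^\circ=\hat y:=\lim y_k$ and using Lemma 7(iii) proves (ii).

For (iii), let $x_K\to x$. Every limit point of $\bar y(x_K)$, $y_{n_K}(x_K)$ or $y_K(x_K)$ satisfies $\mathcal G_yf(x,\cdot)=0$ and $F(x,\cdot)=\varphi(x)$, by (i) and the continuity of $\varphi$. All three sequences lie in $B_4$, so they converge to $\bar y(x)$. Inequality (23) at $x_K$, with $y^\circ=\bar y(x_K)$, gives $\mathcal G\varphi_K(x_K)\to U(x,\bar y(x))$.

Applying (10) at $x$ and at $x+z$ gives
$$\langle U(x+z,\bar y(x+z)),z\rangle-\tfrac\Lambda2\|z\|^2\le\varphi(x+z)-\varphi(x)\le\langle U(x,\bar y(x)),z\rangle+\tfrac\Lambda2\|z\|^2.$$
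Since $\bar y$ is continuous at $x$, the function $\varphi$ is differentiable there with gradient $U(x,\bar y(x))$. ∎

### A.3 Proof of Theorem 2

We first prove a local estimate, which is also needed for Theorem 3.

**Proposition 11.** *Let $\mathcal M=\mathbb R^m$ and $Z\sim\pi_\delta$. Then*
$$\Omega:=\varphi(0)-\mathbb E\varphi(Z)+\Lambda m(m+1)\delta^2$$
*is nonnegative, and, with $C$ independent of $\delta$,*
$$\mathbb E\|\mathcal G\varphi_K(Z)-\mathcal G\varphi(Z)\|^2\le\frac C{\tau_K}\Big(1+\frac{\Omega+1/\tau_K}{\delta^2}\Big).\tag{24}$$

*Proof.* Let $U_0:=U(0,\bar y(0))$ and
$$\omega(x):=\varphi(0)+\langle U_0,x\rangle+\Lambda\|x\|^2-\varphi(x).$$
By Lemma 7(iii), $\omega$ is convex and nonnegative. Since $\mathbb EZ=0$ and $\mathbb E\|Z\|^2=m(m+1)\delta^2$, we have $\mathbb E\omega=\Omega$.

Apply (10) at $y_k^{\mathcal S}$. Lemmas 8 and 9(i) and Young's inequality give
$$\varphi(x+z)\le\varphi(x)+\langle Q_k(x),z\rangle+\Lambda\|z\|^2+Cw_k(x).$$
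Thus $v_k(x):=U_0+2\Lambda x-Q_k(x)$ is a $Cw_k(x)$-subgradient of $\omega$ at $x$. Since $w_K\le C/\tau_K$, Lemma 10(ii) gives
$$\mathbb E\|Q_K-\mathcal G\varphi\|^2\le\frac{C(\Omega+1/\tau_K)}{\tau_K\delta^2}.\tag{25}$$

Let $\xi$ be the $i$th coordinate vector. For fixed $k$, both $Q_k^\xi$ and $(Q_k^\xi)'$ are bounded. Integration by parts and Lemma 10(i) give
$$-\mathbb E(Q_k^\xi)'=\mathbb E\,\partial_iv_{k,i}-2\Lambda\le\frac1\delta\,\mathbb E|v_{k,i}|\le\frac C{\delta^2}(\Omega+\mathbb Ew_k).$$
Insert this into (17) and use $\sum a_kw_k\le C$. For every $k\le K$,
$$\mathbb E(1+\|E_k\|)^2\le CM^2,\qquad M^2:=\tau_K+\frac{\tau_K\Omega+1}{\delta^2}.$$
Minkowski's inequality and (9) give $(\mathbb EN_K^2)^{1/2}\le Ca_KM\le CM/\tau_K$. Since $\|\hat g_K\|\le C/\tau_K$, Lemma 9(iii) yields
$$\mathbb E|\varphi_K'-Q_K^\xi|^2\le CM^2/\tau_K^2.$$
Summing over the coordinates and combining with (25) proves (24). ∎

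*Proof of Theorem 2.* Apply Proposition 11 with $\delta=1$ to the problem pulled back by $\Theta_x$. Here $\Omega\le C$ because $\varphi$ is bounded, and $\pi_1$ is bounded below on $\{\|z\|<\iota\}$. Hence the integral of the squared error over the ball of radius $\iota$ about $x$ is at most $C/\tau_K$. Finitely many such balls cover $\mathcal X$.

The case $p<2$ follows from Hölder's inequality. The case $p>2$ follows because the error is uniformly bounded, by Theorem 1(i) and Lemma 7(iii). ∎

### A.4 Proof of Theorem 3

Conjugate vectors are isolated on each ray of a tangent space, so $\operatorname{Exp}_x$ is a local diffeomorphism outside a null set. The law of $\tilde x^r$ is therefore absolutely continuous, and $\varphi$ is almost surely differentiable there.

At a point $x$ of differentiability, $\mathcal G\varphi(x)=U(x,\bar y(x))$. For small $z$ we have $\mathcal R_x(z)=\Theta_x(z+O(\|z\|^2))$, so (10) gives
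$$\varphi(\mathcal R_x(z))\le\varphi(x)+\langle\mathcal G\varphi(x),z\rangle+C\|z\|^2.$$
Since $\mathcal G\varphi_K$ is bounded uniformly in $K$, for sufficiently small $\eta_0$ this implies
$$\varphi(x^{r+1})\le\varphi(\tilde x^r)-\frac\eta2\|\mathcal G\varphi(\tilde x^r)\|^2+\frac\eta2\|\mathcal G\varphi_K(\tilde x^r)-\mathcal G\varphi(\tilde x^r)\|^2.\tag{26}$$

Condition on everything that precedes the draw of $Z^r$, including $y_0$. Let $\Omega\ge0$ be the quantity of Proposition 11 for the problem pulled back by $\Theta_{x^r}$. By Markov's inequality, the event $\|Z^r\|\ge\iota$ has probability at most $C\delta^2$. The function $\varphi$ and both gradients are bounded. With $\delta^2=1/\tau_K$, we obtain
$$\mathbb E\varphi(\tilde x^r)\le\varphi(x^r)-\Omega+\frac C{\tau_K},\qquad\mathbb E\|\mathcal G\varphi_K(\tilde x^r)-\mathcal G\varphi(\tilde x^r)\|^2\le C_2\Big(\Omega+\frac1{\tau_K}\Big),$$
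where $C_2$ depends only on the data and $\gamma$.

Require also $\eta_0\le2/C_2$. The total coefficient of $\Omega$ in the expectation of (26) is then nonpositive, so
$$\mathbb E\varphi(x^{r+1})\le\varphi(x^r)-\frac\eta2\,\mathbb E\|\mathcal G\varphi(\tilde x^r)\|^2+\frac C{\tau_K}.$$
Taking total expectations and summing over $r$ completes the proof. ∎

### A.5 Proof of Proposition 4

Work in the coordinates $\Theta_x$, and let $n:=K-\lceil\sqrt K\rceil$. The truncated sweep computes the derivative with $y_n$ held fixed. Relations (18)–(21) use only the chain rule and estimates on the trajectory at $x$. They therefore hold for this derivative from the index $n$ on, with $E_n=-V_n$.

Since $\tau_K-\tau_n\le C$, inequality (19) gives $\|E_k\|\le C$ for $n\le k\le K$. Then (20) gives $\|H_KE_K\|\le C(q^{\sqrt K}+a_K)$. By (21), $\widetilde{\mathcal G}_K(x)=U(x,y_K^{\mathcal S})+O(1/\tau_K)$. Together with (10) and Lemma 8, this yields
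$$\varphi(\Theta_x(z))\le\varphi(x)+\langle\widetilde{\mathcal G}_K(x),z\rangle+\Lambda\|z\|^2+C/\tau_K\qquad(z\in\mathbb R^m).\tag{27}$$
After decreasing $\eta_0$ if necessary, $\varphi(x^{r+1})\le\varphi(x^r)-\frac\eta2\|\widetilde{\mathcal G}_K(x^r)\|^2+C/\tau_K$. Hence some $r<R$ satisfies
$$\|\widetilde{\mathcal G}_K(x^r)\|^2\le\frac C\eta\Big(\frac1R+\frac1{\tau_K}\Big).$$

We conclude with a Brøndsted–Rockafellar argument, as in [10]. By (27), $-\widetilde{\mathcal G}_K(x^r)$ is a $(C/\tau_K)$-subgradient of $\Lambda\|\cdot\|^2-\varphi\circ\Theta_{x^r}$ at $0$. So there are $z$ and $v\in\partial(\varphi\circ\Theta_{x^r})(z)$ with
$$\|z\|+\|v-\widetilde{\mathcal G}_K(x^r)\|\le C\tau_K^{-1/2}.$$
If $\|z\|<\iota$, take $\tilde x=\Theta_{x^r}(z)$. Otherwise $\tau_K\le C$, and $\tilde x=x^r$ suffices because $\partial\varphi$ is uniformly bounded. ∎

## Appendix B. Proofs of the Lower Bounds

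Write $y=(u,v)$, and let $f=v^2/2$, so that $\mathcal S(x)=\{v=0\}$ and $c=2$. The upper objectives below do not depend on $v$, so the iterates have $v_k=0$. Put $T_k:=\gamma(\tau_k-1)\le\tau_k$.

### B.1 Proof of Theorem 5

Let $n:=\lceil\sqrt{\tau_K}\rceil\le2\sqrt{\tau_K}$, $\ell_1(x):=3+\sin nx$ and $\ell_2(x):=3+\cos nx$. Define
$$F_j(x,y):=n^{-2}\Big(-u+\tfrac13\big(u-\ell_j(x)\big)_+^3\Big),\qquad j=1,2.$$
Each $F_j$ is $C^2$ and convex in $y$. It is minimized at $u=\ell_j(x)+1\in[3,5]$, so we take $\rho=5$. Its derivatives up to order two are bounded on $\mathcal M\times B_5$ independently of $n$.

On $\{u<2\}$ both objectives equal $-u/n^2$. By induction, $u_k=T_k/n^2\le1$ for all $k\le K$, so the trajectories stay in this set.

The value functions are $\varphi^{(j)}=-n^{-2}(\ell_j+\frac23)$, with derivatives $-n^{-1}\cos nx$ and $n^{-1}\sin nx$. Their squares sum to $n^{-2}\ge1/(4\tau_K)$. Their difference has $L^1$ norm $4\sqrt2/n\ge2\tau_K^{-1/2}$. ∎

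### B.2 Proof of Proposition 6

Let $\psi$ be an even $C^\infty$ function that vanishes on $[-1,1]$, with $\psi''>0$ elsewhere and $\psi'(2)\ge1$. Take $\rho=2$ and
$$F(x,y):=\big(\tfrac32+u\big)\sin x+\psi(u).$$
For $x\in(0,\pi)$ the optimistic solution is unique. Its first coordinate $\bar u(x)\in[-2,-1)$ solves $\psi'(u)=-\sin x$ and tends to $-1$ as $x\downarrow0$. Since $\varphi'(x)=(\frac32+\bar u(x))\cos x$, there is $x_*\in(0,\pi/3)$ with $\frac14\le\varphi'\le\frac12$ on $(0,x_*]$. The one-sided limits of $\varphi'$ at $0$ are $\frac12$ and $\frac52$, so $\partial\varphi(0)=[\frac12,\frac52]$.

For large $K$, let $t_K:=\arcsin(1/T_K)<x_*$. On $[0,t_K]$, induction gives $u_k=-T_k\sin x\in[-1,0]$ for $k\le K$. On this interval, therefore,
$$\varphi_K'(x)=\big(\tfrac32-2T_K\sin x\big)\cos x.$$
For $0<x\le1/(4\tau_K)$ we obtain
$$\varphi_K'(x)-\varphi'(x)=\big(-\bar u(x)-2T_K\sin x\big)\cos x\ge\tfrac12\cos x\ge\tfrac14,$$
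which proves (i).

Next, $\varphi_K'(t_K)=-\frac12\cos t_K<0$. By Theorem 1(iii) and the continuity of $\varphi'$ on $(0,x_*]$, we have $\varphi_K'\to\varphi'$ uniformly on compact subsets of that interval. Hence $\varphi_K'$ has a largest zero $x_K$ in $(t_K,x_*)$, it is positive on $(x_K,x_*]$, and $x_K\to0$.

For $\eta\le1/\max|\varphi_K''|$, the map $x\mapsto x-\eta\varphi_K'(x)$ is nondecreasing and fixes $x_K$. It moves every point of $(x_K,x_*]$ to the left. The iterates from any such point therefore decrease to $x_K$, which proves (ii). ∎
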